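# Minimax Estimation of a Single Functional Coefficient in the Varying Coefficient Model with Unequal Regularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for estimating one functional coefficient of a varying coefficient model in which every coefficient has its own regularity and the design law is unknown. The rate is exact up to constants, for all regularities, when the effect-modifying covariate has dimension one or two. It holds for integrated and point-wise loss, under short or long memory. Its exponent solves a finite recursion over the coefficients whose regularity lies below a sharp threshold. An optimal estimator removes these coefficients by Gaussian elimination inside nested clusters of design points. The lower bound, valid in every dimension, uses a prior on a tree whose posterior performs the same elimination. We also show that with three or more coefficients no estimator adapts to unknown regularities, and that the loss is a power of the sample size. The rate over Laguerre-Sobolev balls follows as a corollary.

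**AMS (2000) Subject Classification: 62G05, 62G08, 62G20, 62C20**

## 1 Introduction

Suppose that the data follow the regression model
$$y_i=\sum_{j=1}^r\beta_j(t_i)x_{ji}+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $r\ge2$ and $\sigma>0$ are fixed. The pairs $(t_i,\mathbf x_i)\in[0,1]^d\times\mathbb R^r$ are i.i.d. with unknown law. The errors form a stationary Gaussian sequence with memory parameter $\alpha\in(0,1]$, and $\beta_j$ has regularity $\gamma_j>0$. We wish to estimate one coefficient, say $\beta_r$.

This varying coefficient model (VCM) was popularized by Hastie and Tibshirani (1993). It has been treated by kernels, splines and orthogonal series; see Fan and Zhang (1999), Huang, Wu and Zhou (2004), and Klopp and Pensky (2015). The risk for the whole vector of coefficients is dictated by its roughest entry, so it says little about the others. Fan and Zhang (1999) noticed that a one-step fit is suboptimal for a smoother coefficient. When the other coefficients are twice differentiable, their two-step method recovers the oracle rate, that is, the rate available if those coefficients were known. Benhaddou, Chokri and Pinschenat (2026, Remark 3) meet the same difficulty for Laguerre series, and claim optimality only for the vector. They also note that their truncation levels depend on the unknown regularities.

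Two questions arise. What is the best rate for $\beta_r$, given an arbitrary vector $(\gamma_1,\dots,\gamma_r)$? Can it be attained without knowing this vector?

To state the first answer, arrange that $\gamma_1\le\dots\le\gamma_{r-1}$, and put
$$a_j=d/\gamma_j,\qquad a_*=2+a_r .$$
The oracle rate under short memory is $n^{-2/a_*}$. Call $\beta_j$ *rough* if $a_j>a_*$, that is, if $\gamma_j<d\gamma_r/(2\gamma_r+d)$. Let $\beta_1,\dots,\beta_q$ be the rough coefficients, $0\le q<r$, and define
$$\kappa_{q+1}=a_*,\qquad \kappa_j=\min_{1\le m\le q+1-j}\frac{m\,a_j+\kappa_{j+m}}{m+1}\quad(j=q,\dots,1),\qquad\kappa=\kappa_1.\tag{2}$$
We prove that for $d\le2$ the minimax quadratic risk for $\beta_r$ is of exact order
$$n^{-2/\kappa}+n^{-\alpha}.$$
This covers time-varying and spatially varying coefficients. For $d\ge3$ the lower bound always holds, and we match it when no rough coefficient has regularity above one.

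The recursion has a geometric meaning. From $m+1$ nearby observations one can form a combination that is free of $m$ rough coefficients. Such combinations can be clustered again, at a coarser scale, to remove further coefficients. Formula (2) selects the best hierarchy of clusters, and the lower bound shows that no procedure does better.

The answer to the second question is negative. Not knowing which of two coefficients is rough can cost exactly as much as having both rough.

Section 2 constructs the estimator, and Sections 3 and 4 give the upper and lower bounds. Section 5 treats adaptation, and Section 6 contains the proofs.

## 2 Estimation Algorithm

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the fixed parameters of the model. Let $\delta=n^{-1/\kappa}$. Backward induction in (2) gives $a_*<\kappa_j<a_j$ for $j\le q$.

Split $\{1,\dots,q\}$ into $k$ consecutive blocks as follows. Set $j_1=1$, let $m_b$ be a minimizer in (2) at $j=j_b$, and set $j_{b+1}=j_b+m_b$. Stop when $j_{k+1}=q+1$. Block $b$ is $\{j_b,\dots,j_{b+1}-1\}$. If $q=0$, then $k=0$.

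Take partitions $\mathcal D_1,\dots,\mathcal D_{k+2}$ of $[0,1]^d$ into dyadic cubes, called cells, of volumes
$$v_b\asymp\delta^{a_{j_b}}\ \ (b\le k),\qquad v_{k+1}\asymp\delta^{a_*},\qquad v_{k+2}\asymp\delta^{a_r},\qquad v_{b+1}\ge r v_b .$$
The numbers $N_b=\delta^{-\kappa_{j_{b+1}}}$ satisfy
$$N_0=n,\qquad N_{b-1}v_b\to0,\qquad N_b\asymp N_{b-1}(N_{b-1}v_b)^{m_b}\quad(1\le b\le k),\qquad N_kv_{k+1}\asymp1.\tag{3}$$

In the algorithm, polynomials have degree at most $\lceil\max_j\gamma_j\rceil$ in each variable. Let $\boldsymbol\phi=(\phi_1,\dots,\phi_D)^T$ be an orthonormal basis of these polynomials on $[0,1]^d$. Fix disjoint dyadic cubes $S_{j,\nu}\subset[0,1]^d$, for $q<j\le r$ and $\nu\le D$, such that for each $j$
$$|\det(\boldsymbol\phi(s_1),\dots,\boldsymbol\phi(s_D))|\ge c\quad\text{whenever } s_\nu\in S_{j,\nu}\text{ for all }\nu.\tag{4}$$
Small cubes around the nodes of disjoint tensor grids have this property.

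**Step 0 (randomization).** Permute the observations uniformly at random. Keep the first $n'$, where $n'$ is an independent Poisson variable with mean $n/2$. If $n'>n$, set $\widehat\beta_r=0$. Each retained pair $(\mathbf x_i,y_i)$ is an *equation of level $0$*, located at $t_i$.

**Step 1 (elimination).** For $b=1,\dots,k$, consider each cell of $\mathcal D_b$ that contains at least $m_b+1$ equations of level $b-1$. Take the first $m_b+1$ of them in a fixed order, say $(\mathbf x^p,y^p)$ for $p=0,\dots,m_b$, and form
$$(\mathbf x,y)=\sum_{p=0}^{m_b}(-1)^pD_p\,(\mathbf x^p,y^p).\tag{5}$$
Here $D_p$ is the determinant of the block-$b$ coordinates of the vectors other than $\mathbf x^p$. The pair (5) is an equation of level $b$, located at the centre of the cell. By Laplace's expansion and induction, $x_j=0$ for all $j<j_{b+1}$.

**Step 2 (interpolation).** Rescale each $Q\in\mathcal D_{k+1}$ to the unit cube. If every $S_{j,\nu}$ contains an equation of level $k$, keep the first one in each. An equation $(\mathbf x,y)$ located at $s$ gives the condition $y=\sum_{j>q}x_jP_j(s)$. These conditions form a square linear system for polynomials $P_{q+1},\dots,P_r$, written in the basis $\boldsymbol\phi$. Call $Q$ *good* if the system exists and its determinant has modulus at least $c_3$. In that case let $\tilde y_Q$ be the value of $P_r$ at the centre $t_Q$ of $Q$.

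**Step 3 (smoothing).** Each $R\in\mathcal D_{k+2}$ contains $M\asymp\delta^{-2}$ cells $Q$. Let $\boldsymbol\phi_R$ be $\boldsymbol\phi$ composed with the rescaling of $R$ to the unit cube. For $t\in R$, put
$$\Gamma_R=\frac1M\sum_{Q\subset R\text{ good}}\boldsymbol\phi_R(t_Q)\boldsymbol\phi_R(t_Q)^T,\qquad
\widehat\beta_r(t)=\boldsymbol\phi_R(t)^T\Gamma_R^{-1}\frac1M\sum_{Q\subset R\text{ good}}\boldsymbol\phi_R(t_Q)\tilde y_Q,\tag{6}$$
provided $\lambda_{\min}(\Gamma_R)\ge c_4$. Otherwise set $\widehat\beta_r=0$ on $R$.

The small constants $c_3,c_4$ are specified in the proofs. Averaging over Step 0 gives a nonrandomized estimator whose risk is no larger.

Fix $A>0$ and $B\ge2r$.

**Assumption A.1.** The errors are centred, stationary, Gaussian and independent of the design. Their spectral density satisfies $c_1|\omega|^{\alpha-1}\le f(\omega)\le c_2|\omega|^{\alpha-1}$ on $[-\pi,\pi]$, where $0<\alpha\le1$.

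**Assumption A.2.** The density $h$ of $t_i$ satisfies $1/B\le h\le B$ on $[0,1]^d$.

**Assumption A.3.** Almost surely, $|\mathbf x_i|\le B$ and $\lambda_{\min}(\mathbb E[\mathbf x_i\mathbf x_i^T\mid t_i])\ge1/B$.

**Assumption A.4.** Either each $\beta_j$ has norm at most $A$ in the Sobolev space $H^{\gamma_j}([0,1]^d)$ (the Sobolev case), or each has norm at most $A$ in the Hölder space $C^{\gamma_j}([0,1]^d)$ (the Hölder case).

**Remark 1.** Benhaddou et al. (2026) assume that all eigenvalues of the error covariance matrix $\Sigma_n$ are of order $n^{1-\alpha}$. For a stationary sequence this forces $\alpha=1$, because $\lambda_{\min}(\Sigma_n)\le\operatorname{Var}\varepsilon_1$. Assumption A.1 covers both independent errors and fractional Gaussian noise with long memory. Also, no density is bounded away from zero on a half-line, so we measure the loss on a compact set.

## 3 Estimator of a Single Functional Coefficient and Its Risk

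The first lemma describes the errors, and the second describes the clusters.

**Lemma 1.** *Under A.1, $\lambda_{\min}(\Sigma_n)\ge c$, $\ \mathbf 1^T\Sigma_n\mathbf 1\le Cn^{2-\alpha}$ and $\mathbf 1^T\Sigma_n^{-1}\mathbf 1\le Cn^\alpha$.*

**Lemma 2.** *Let A.2 and A.3 hold, and run Steps 1 and 2 on a Poisson$(n/2)$ number of design points. If $c_3$ is small enough, the cells of $\mathcal D_{k+1}$ are good independently, each with probability at least a constant $p_0>0$. Moreover, if $I$ is the set of observations that enter equations of level $k$, then for every function $g\ge0$,*
$$\mathbb E\sum_{i\in I}g(t_i)\le CN_k\int g.\tag{7}$$

**Theorem 1.** *Let A.1–A.4 hold, and suppose that $\gamma_j\le1$ for all $j\le q$. Then, uniformly over the coefficients and the design law,*
$$\mathbb E\|\widehat\beta_r-\beta_r\|_2^2\le C\big(n^{-2/\kappa}+n^{-\alpha}\big).$$
*In the Hölder case the same bound holds for $\mathbb E(\widehat\beta_r(t_0)-\beta_r(t_0))^2$ at every $t_0$.*

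A rough coefficient has $\gamma_j<d/2$. The condition of Theorem 1 is therefore automatic when $d\le2$.

## 4 Minimax Lower Bounds for Estimating a Single Functional Coefficient

Define the minimax risks
$$\mathcal R_n=\inf_{\tilde\beta}\sup\mathbb E\|\tilde\beta-\beta_r\|_2^2,\qquad
\mathcal R_n(t_0)=\inf_{\tilde\beta}\sup\mathbb E\big(\tilde\beta(t_0)-\beta_r(t_0)\big)^2 .$$
The suprema run over all design laws and coefficients that satisfy A.2–A.4. Estimators may use the law of the errors. We consider $\mathcal R_n(t_0)$ only in the Hölder case, with $t_0\in(0,1)^d$ fixed.

**Theorem 2.** *Let A.1 hold. For every $d$ and all $\gamma_1,\dots,\gamma_r>0$, both $\mathcal R_n$ and $\mathcal R_n(t_0)$ are at least $c\,(n^{-2/\kappa}+n^{-\alpha})$.*

Since $\kappa>a_*$ whenever $q\ge1$, Theorems 1 and 2 give the main result.

**Corollary 1.** *If $d\le2$, or more generally if $\gamma_j\le1$ for all $j\le q$, then*
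$$\mathcal R_n\asymp\mathcal R_n(t_0)\asymp n^{-2/\kappa}+n^{-\alpha}.$$
*In every dimension, when $\alpha=1$, the oracle rate is attainable if and only if $\min_j\gamma_j\ge d\gamma_r/(2\gamma_r+d)$.*

The result transfers to the half-line. Let $\varphi_p(t)=e^{-t/2}L_p(t)$, $p\ge0$, be the Laguerre functions.

**Corollary 2.** *Let $t_i$ take values in $(0,\infty)$, and let $J\subset(0,\infty)$ be a compact interval of length one. Assume A.1, and require A.2 and A.3 only on $J$. Replace A.4 by the Laguerre-Sobolev condition*
$$\sum_{p\ge0}(p\vee1)^{2s_j}\Big(\int_0^\infty\beta_j\varphi_p\Big)^2\le A,\qquad j=1,\dots,r.$$
*Then the minimax risk for $\beta_r$ in $L^2(J)$ is of order $n^{-2/\kappa}+n^{-\alpha}$, where $\kappa$ is computed with $d=1$ and $\gamma_j=2s_j$.*

**Remark 2.** If $a_1=\dots=a_q$, a single block is optimal and $\kappa=(qa_1+a_*)/(q+1)$. Unequal regularities produce new phases. For $q=2$,
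$$\kappa=\min\Big\{\frac{2a_1+a_*}{3},\ \frac{a_1}2+\frac{a_2}4+\frac{a_*}4\Big\}.$$
The first term corresponds to triples of points, and the second to pairs of pairs.

For example, take $d=\alpha=1$, $r=3$, $\gamma_1=1/8$ and $\gamma_3=2$. The risk for $\beta_3$ depends on $\gamma_2$ as follows.

| Regularity of $\beta_2$ | Optimal clusters | Minimax risk |
|---|---|---|
| $\gamma_2\ge2/5$ | pairs | $n^{-8/21}$ |
| $6/37\le\gamma_2<2/5$ | pairs of pairs | $n^{-16\gamma_2/(37\gamma_2+2)}$ |
| $1/8\le\gamma_2\le6/37$ | triples | $n^{-12/37}$ |

At $\gamma_2=1/3$, the squared error of interpolating $\beta_2$ between design points is $n^{-2/3}$, far below the risk $n^{-16/43}$. Yet $\beta_2$ slows the rate. The reason is that only a sparse set of equations survives the removal of $\beta_1$.

**Remark 3.** It matters that the design law is unknown. If $\Omega(t)=\mathbb E[\mathbf x\mathbf x^T\mid t]$ were known, one could smooth the last coordinate of $\Omega(t_i)^{-1}\mathbf x_iy_i$, whose conditional mean is $\beta_r(t_i)$. Very little uncertainty is needed, however. The designs in the proof of Theorem 2 can be taken with density in any prescribed neighbourhood of one, relative to a fixed product law.

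**Remark 4.** If $d\ge3$ and some rough coefficient has $\gamma_j>1$, Theorem 1 applies after these regularities are lowered to one. The bounds then need not agree, and we do not determine the rate in that case.

Fan and Zhang (1999) work in the regime $q=0$, and Steps 2 and 3 are a version of their method. For additive models, van de Geer and Muro (2014) and Wahl (2014) give sufficient conditions for the oracle rate. Klopp and Pensky (2015) allow unequal regularities in a VCM, with the loss taken over the whole vector. The additive role of $n^{-\alpha}$ under random design is known in ordinary regression; see Yang (2001).

The closest results below the threshold concern treatment effects, where there is one rough baseline and a binary covariate. Gao and Han (2020) obtain the exponent that (2) gives for $q=1$, up to logarithms and for regularities at most one. Kennedy et al. (2024) allow a smooth propensity score, and their lower bound uses a design density that vanishes on part of the cube. Hou and Li (2026) treat densities bounded above and below. Close pairs also govern variance estimation; see Shen et al. (2020) and Aronow and Lopatto (2026). In these problems a single function has to be removed from the mean, so no hierarchy of clusters arises.

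Three devices in our proof appear in Aronow and Lopatto (2026): multiplying local perturbations of the design, matching density-weighted moments, and reweighting the prior to cancel the total mass. Randomly shifted grids are a standard tool; see Arora (1998). The new ingredients are recursion (2) and a prior that passes subspaces and moment conditions from one scale to the next.

## 5 Adaptation to Unknown Regularities

Let $r\ge3$ and $\alpha=1$. Fix $\gamma_r$, and fix $\gamma\le1$ such that $a=d/\gamma>a_*$. For $l=1,2$, let $\mathcal F_l$ be the model in which $\beta_l$ has regularity $\gamma$ and all other coefficients have regularity $\gamma_r$. By Corollary 1, the minimax risk over either model is of order $n^{-4/(a+a_*)}$.

**Theorem 3.**

*(i) If $a\le a_*+3$, then in the Hölder case the point-wise minimax risk over $\mathcal F_1\cup\mathcal F_2$ is of exact order $n^{-6/(2a+a_*)}$. This is the rate when both $\beta_1$ and $\beta_2$ have regularity $\gamma$.*

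*(ii) If $3a_*-4<a\le5$, then the integrated minimax risk over $\mathcal F_1\cup\mathcal F_2$ is at least $cn^{-3/(a+1)}$.*

*In both cases the risk exceeds $n^{-4/(a+a_*)}$ by a positive power of $n$.*

For instance, take $d=1$, $\gamma_r=4$ and $\gamma=1/4$. The integrated risk is of order $n^{-16/25}$ on each model, but every estimator has risk at least $cn^{-3/5}$ on one of them. Thus no data-driven choice of truncation levels, including cross validation, is optimal for an individual coefficient at all regularities.

The mechanism resembles that in Cai and Low (2004), where the difficulty of a linear functional over a union of convex sets is governed by the differences between the sets.

## 6 Proofs

**Proof of Lemma 1.** For $w\in\mathbb R^n$, let $\hat w(\omega)=\sum_pw_pe^{\mathrm ip\omega}$. Then $w^T\Sigma_nw=\int|\hat w|^2f$, and $f\ge c$ gives the first claim. The second follows from $|\hat{\mathbf 1}(\omega)|\le\min(n,\pi/|\omega|)$. The same bound, with Parseval's identity and the Cauchy–Schwarz inequality, gives
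$$(w^T\mathbf 1)^2\le C\,w^T\Sigma_nw\int|\hat{\mathbf 1}|^2/f\le Cn^\alpha\,w^T\Sigma_nw .$$
Taking $w=\Sigma_n^{-1}\mathbf 1$ proves the third. ∎

**Proof of Lemma 2.** The samples in disjoint cells are independent. For $Q\in\mathcal D_b$ with $b\le k$, let $I_Q$ be the set of observations that enter its equation of level $b$. We show by induction that
$$\mathbb P(I_Q\ne\emptyset)\asymp N_bv_b,\qquad\mathbb E\sum_{i\in I_Q}g(t_i)\le CN_b\int_Qg.\tag{8}$$
The number of equations of level $b-1$ in $Q$ has mean of order $N_{b-1}v_b\to0$. For $b=1$ it is Poisson. For $b>1$ it is a sum of at least $r\ge m_b+1$ independent indicators with comparable means. Hence it reaches $m_b+1$ with probability of order $(N_{b-1}v_b)^{m_b+1}\asymp N_bv_b$. The upper estimate is a union bound, and the lower one follows by splitting the indicators into $m_b+1$ groups of comparable size.

A given equation of level $b-1$ is used only if $Q$ contains $m_b$ others. This event has probability at most $C(N_{b-1}v_b)^{m_b}$ and is independent of the given equation (for $b=1$, use Mecke's formula). By (3), this proves (8), and (7) follows by summation. For $k=0$, (7) is immediate.

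Next we use an elementary fact. Let $F$ be a multilinear form in independent vectors $\mathbf x^1,\dots,\mathbf x^m$ whose second moment matrices are at least $cI$. The tensor product of these matrices is at least $c^mI$, so
$$\mathbb EF^2\ge c^m\times(\text{sum of the squared coefficients of }F).\tag{9}$$

Condition on the $t_i$. This fixes which observations are combined. Equations of the same level use disjoint sets of observations, so their vectors $\mathbf x$ are independent and bounded. We claim that at level $b$ their second moment matrices are at least $cI$ on the coordinates $j\ge j_{b+1}$. For $b=0$ this is A.3. For $b\ge1$, let $w$ be a unit vector supported on those coordinates. By (5), $\langle w,\mathbf x\rangle$ is, up to sign, the determinant of the components of $\mathbf x^0,\dots,\mathbf x^{m_b}$ along $m_b+1$ orthonormal directions. So (9) completes the induction.

Now fix $Q\in\mathcal D_{k+1}$. By (8), or directly if $k=0$, and because $N_kv_{k+1}\asymp1$, all the rescaled cubes $S_{j,\nu}$ contain an equation with probability at least $c$. The determinant in Step 2 is multilinear in the selected vectors. Replace the vector from $S_{j,\nu}$ by the $j$th coordinate vector, for every $j,\nu$. The matrix becomes block diagonal, so by (4) one coefficient of the form is bounded away from zero. By (9), the determinant has conditional second moment at least $c$. Since it is bounded, its modulus exceeds a small constant $c_3$ with probability at least $c$. ∎

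**Proof of Theorem 1.** We use the following approximation bound (Dupont and Scott (1980)). On a partition into cubes of side $\ell$, a function of $H^\gamma$-norm at most $A$ lies within $CA\ell^{\min(\gamma,p+1)}$, in $L^2$, of a piecewise polynomial of degree $p$. For $C^\gamma$ the same holds in the supremum norm, by Taylor's formula.

For $j$ in block $b$, let $\bar\beta_j$ be a piecewise constant approximation of $\beta_j$ on $\mathcal D_b$. Its error is at most $C\delta^{\gamma_j/\gamma_{j_b}}\le C\delta$. For $q<j<r$, let $P_j$ be a piecewise polynomial approximation on $\mathcal D_{k+1}$. Its error is at most $C\delta^{a_*/a_j}\le C\delta$. Let $P_r$ be one on $\mathcal D_{k+2}$, also with error at most $C\delta$.

For $j>q$, let $\bar\beta_j(t)$ be the value of $P_j$ at the centre of the cell of $\mathcal D_k$ containing $t$. If $k=0$, take $\bar\beta_j=P_j$. By equivalence of norms on polynomials, applied in each cell, $\|P_j-\bar\beta_j\|_2$ is at most $C$ times the distance from $P_j$ to the piecewise constants on $\mathcal D_k$. That distance is at most
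$$C\delta+C\delta^{\min(\gamma_j,1)/\gamma_{j_k}}\le C\delta.$$
Hence $\rho=\sum_j|\beta_j-\bar\beta_j|$ satisfies $\|\rho\|_2\le C\delta$. In the Hölder case, $\|\rho\|_\infty\le C\delta$.

By Lemma 2 and a Riemann sum, $\lambda_{\min}(\mathbb E\Gamma_R)\ge p_0/2$. The entries of $\Gamma_R$ have variance at most $C/M$. With $c_4=p_0/4$, Chebyshev's inequality gives $\mathbb P(\lambda_{\min}(\Gamma_R)<c_4)\le C\delta^2$. These events, together with the exponentially unlikely event $n'>n$, contribute at most $C\delta^2\|\beta_r\|_2^2$ to the risk.

Otherwise, on $R$ we have $\widehat\beta_r(t)=\sum_{i\in I_R}w_i(t)y_i$. The sets $I_R\subset I$ are disjoint, the weights depend only on the design, and
$$|I_R|\le CM,\qquad|w_i(t)|\le C/M.\tag{10}$$
If $y_i$ is replaced by $\sum_j\bar\beta_j(t_i)x_{ji}$, the algorithm returns exactly $P_r$. Indeed, all $\bar\beta_j$ with $j\ge j_b$ are constant on the cells of $\mathcal D_b$. So each equation located at $s$ satisfies $y=\sum_j\bar\beta_j(s)x_j$, and Steps 2 and 3 reproduce polynomials. Therefore
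$$\big(\widehat\beta_r(t)-P_r(t)\big)^2\le\frac CM\sum_{i\in I_R}\rho(t_i)^2+2\sigma^2\Big(\sum_{i\in I_R}w_i(t)\varepsilon_i\Big)^2.\tag{11}$$

Integrate the first term over $R$ and sum over $R$. Since $|R|/M\asymp1/N_k$, (7) bounds the expectation by $C\|\rho\|_2^2\le C\delta^2$.

For the second term, note that the permuted errors are independent of the permuted design. Any two of them have covariance
$$\frac{\mathbf 1^T\Sigma_n\mathbf 1-n\operatorname{Var}\varepsilon_1}{n(n-1)}=O(n^{-\alpha}),$$
by Lemma 1. By (10), the second term has expectation at most $C(M^{-1}+n^{-\alpha})$. This proves the integrated bound. The point-wise bound follows from (11) and the supremum norm estimates. ∎

**Proof of Theorem 2.**

*Step 1: reductions.* Let $t_i$ be uniform, let $x_{ri}=1$, and let the other covariates be independent random signs. Compare $\beta_r=0$ with $\beta_r=n^{-\alpha/2}$, the other coefficients being zero. By Lemma 1, the Kullback divergence is bounded. The two-point method (Tsybakov (2009), Theorem 2.2) gives the lower bound $cn^{-\alpha}$.

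It remains to prove the bound $c\delta^2$. By Lemma 1, $\sigma^2\Sigma_n-\sigma_0^2I$ is positive semidefinite for some fixed $\sigma_0>0$. Model (1) is thus obtained by adding independent noise to the model with i.i.d. $N(0,\sigma_0^2)$ errors. We may therefore work in the latter model. We assume $q\ge1$ until the last paragraph of the proof.

Fix an $r\times r$ matrix $V$, close to $\sqrt r\,I$, whose entries are algebraically independent over $\mathbb Q$. Denote its columns by $z_1,\dots,z_r$. Observation $i$ will have a *type* $\tau_i\in\{1,\dots,r\}$, and $\mathbf x_i$ will be row $\tau_i$ of $V$. We write $\mathbf e_\tau$ for the coordinate vectors of $\mathbb R^r$, and $P_G$ for the orthogonal projection onto a subspace $G$.

*Step 2: a tree of windows.* For $j\le q$, let $\ell_j$ be the power of two in $(\delta^{1/\gamma_j}/2,\delta^{1/\gamma_j}]$. Define $\ell_{q+1}$ in the same way from $\gamma_r$.

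The *roots*, or nodes of level $q+1$, are cubes $R$ of side $\ell_{q+1}$. For the integrated risk they partition $[0,1]^d$. For the point-wise risk there is one root, centred at $t_0$. Let $\psi_R$ be a fixed smooth bump, rescaled to have support inside $R$, with values in $[0,1]$ and value one at the centre.

Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, with $\sum_{p\in\mathbb Z^d}\chi(\cdot-p)=1$. For $j\ge1$, the children of a node $W$ of level $j+1$ are the nonempty sets
$$W'=W\cap\ell_j\big(p+(-1,1)^d\big),\qquad\text{with}\quad\psi_{W'}=\psi_W\,\chi(\cdot/\ell_j-p).$$
Nodes are distinguished by their labels and ancestry, and $W^+$ denotes the parent of $W$. The tree has the following properties.

- The functions $\psi_{W'}$ of the children of $W$ sum to $\psi_W$.
- According to the parity of $p$, the children fall into $2^d$ classes of pairwise disjoint sets.
- A node of level $j+1$ has at most $C(\ell_{j+1}/\ell_j)^d$ children, so there are at most $C\delta^{-a_1}$ nodes.

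Given a design, regard the observations lying in a node of level 1 as its children, and put $U_i=\mathbb R\mathbf e_{\tau_i}$ for observation $i$. For a node $W$ of level $j\le q$, define
$$G_W=\sum_{W'\text{ child of }W}U_{W'},\qquad U_W=G_W\cap z_j^\perp.\tag{12}$$
The space $U_W$ records the contrasts between types that survive the removal of $\beta_1,\dots,\beta_j$ inside $W$. Call $W$ *active* if $U_W\ne\{0\}$.

By induction, the nonzero spaces that rule (12) can produce at level $j$ form a finite set $\mathcal S_j$ that does not depend on $n$. Let $\mathbf n_W\in\mathbb N^{\mathcal S_{j-1}}$ count the active children of $W$ according to their spaces, and let $|\mathbf n_W|$ be their total number. The vector $\mathbf n_W$ determines $G_W$ and $U_W$.

**Lemma 3.** *Let $T_R$ be the number of active children of a root $R$. There is an integer $K\ge a_1$ such that, uniformly over all i.i.d. designs $(t_i,\tau_i)$ with $h\le B$,*
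$$\mathbb ET_R\le C\delta^{-2},\qquad\mathbb P(\mathcal E)\to1,\quad\text{where }\ \mathcal E=\{|\mathbf n_W|\le K\text{ for all }W\text{ of levels }1,\dots,q\}.$$

We prove the lemma after the theorem.

*Step 3: the prior.* Each node $W$ will carry a number $\theta_W$, a vector $\mu_W\in\mathbb R^r$ and weights $\xi_W$. We choose constants $\eta_1\ge\dots\ge\eta_{q+1}>0$ in turn, starting with a small $\eta_1$.

Given $\eta_j$, let $\lambda_j$ be the uniform law of $(\xi,\theta)$ on $[1-\eta_j,1+\eta_j]^{\mathcal S_{j-1}}\times[-\eta_j,\eta_j]$. Let $\zeta$ be uniform on $[-\eta_j,\eta_j]$. For a count vector $\mathbf n$, let $G$ and $U$ be the spaces given by (12), and put
$$\xi^{\mathbf n}=\prod_{S\in\mathcal S_{j-1}}\xi(S)^{\mathbf n(S)},\qquad w_j(\mathbf n)=\int\xi^{\mathbf n}d\lambda_j,\qquad\Lambda_{\mathbf n}\mu=\frac{\langle P_Gz_j,\mu\rangle}{|P_Gz_j|^2}.$$
If $P_Gz_j=0$, set $\Lambda_{\mathbf n}=0$. For $\xi'\in\mathbb R^{\mathcal S_j}$, extended by $\xi'(\{0\})=1$, and for $\mu'\in\mathbb R^r$, we seek a probability law $\Pi_j(\cdot\mid\xi',\mu')$ with
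$$\int\xi^{\mathbf n}\theta^p\,d\Pi_j(\xi,\theta\mid\xi',\mu')=w_j(\mathbf n)\,\xi'(U)\,\mathbb E(\zeta-\Lambda_{\mathbf n}\mu')^p,\qquad|\mathbf n|\le K,\quad0\le p\le K.\tag{13}$$

The monomials in (13) are linearly independent in $L^2(\lambda_j)$. So exactly one polynomial in their span, used as a signed density with respect to $\lambda_j$, satisfies (13). It integrates to one, by the case $\mathbf n=0$, $p=0$. It depends continuously on $(\xi',\mu')$ and equals one at $(\mathbf 1,0)$. Choose $\eta_{j+1}\le\eta_j$ so small that it is positive on the support of $\lambda_j$ whenever
$$|\xi'-\mathbf 1|_\infty\le\eta_{j+1}\qquad\text{and}\qquad|\mu'|\le\eta_{j+1}\sum_l|z_l|.$$

Generate the variables from the roots downwards. At the roots, take independent symmetric signs $\theta_R=\pm\eta_{q+1}$, and put $\xi_R=\mathbf 1$ and $\mu_R=\theta_Rz_r$. At level $j\le q$, conditionally independently, take
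$$(\xi_W,\theta_W)\sim\Pi_j(\cdot\mid\xi_{W^+},\mu_{W^+}),\qquad\mu_W=\mu_{W^+}+\theta_Wz_j .$$
Call the resulting law $\Pi$. For a small constant $c_0\le1$, set
$$\beta_r=c_0\delta\sum_R\theta_R\psi_R,\qquad\beta_j=c_0\delta\sum_{W\text{ of level }j}\theta_W\psi_W\quad(j\le q),$$
and set the other coefficients to zero.

The windows have bounded overlap. Hence derivatives of order $m$ of the sum at level $j$ are bounded by $C_mc_0\delta\ell_j^{-m}$. By interpolation, each coefficient has Hölder and Sobolev norm at most $Cc_0$ at its own regularity. So A.4 holds for small $c_0$. The mean of $y_i$ is
$$\mathbf m_i=c_0\delta\sum_{W\text{ of level }1}\psi_W(t_i)\langle\mu_W,\mathbf e_{\tau_i}\rangle.\tag{14}$$

Relative to the uniform law on $[0,1]^d\times\{1,\dots,r\}$, give $(t_i,\tau_i)$ the density $\mathsf p/Z$, where
$$\mathsf p(t,\tau)=\prod_{W\text{ of level }1,\ W\ni t}\xi_W(\mathbb R\mathbf e_\tau),\qquad Z=\int\mathsf p.\tag{15}$$
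The product has at most $2^{dq}$ factors. For small $\eta_1$, the density is uniformly close to one, so A.2 and A.3 hold.

Our prior is the probability measure proportional to $Z^n\,d\Pi$. Under it the design is a mixture of i.i.d. designs, so Lemma 3 applies.

*Step 4: the posterior given the design.* The factor $Z^n$ cancels the normalization in (15). Given the design, the variables on the tree therefore have a density with respect to $\Pi$ proportional to
$$\prod_{i}\mathsf p(t_i,\tau_i)=\prod_{W\text{ of level }1}\xi_W^{\mathbf n_W}=\prod_{W\text{ of levels }1,\dots,q}\frac{\xi_W^{\mathbf n_W}}{\xi_{W^+}(U_W)}.$$
The last product telescopes. Indeed, the product of $\xi_W(U_{W'})$ over the children $W'$ of $W$ equals $\xi_W^{\mathbf n_W}$, and $\xi_R=\mathbf 1$ at the roots.

Fix a design in $\mathcal E$. By (13) with $p=0$,
$$\frac{\xi^{\mathbf n_W}\,\Pi_j(d\xi,d\theta\mid\xi_{W^+},\mu_{W^+})}{w_j(\mathbf n_W)\,\xi_{W^+}(U_W)}\tag{16}$$
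is a probability kernel. Hence, given the design, the root signs are still independent and symmetric, and the other nodes are generated downwards by (16). By (13), under (16) the variable $\theta_W$ has the same first $K$ moments as $\zeta-\Lambda_{\mathbf n_W}\mu_{W^+}$.

*Step 5: passing to exact elimination.* Call a node *ideal* if, in place of (16), we set
$$\theta_W=\zeta_W-\Lambda_{\mathbf n_W}\mu_{W^+},$$
where $\zeta_W$ is an independent copy of the variable $\zeta$ of its level. The space $G_W$ is the orthogonal sum of $U_W$ and $\mathbb RP_{G_W}z_j$. So an ideal node of level $j$ satisfies
$$P_{G_W}\mu_W=P_{U_W}\mu_{W^+}+\zeta_WP_{G_W}z_j.\tag{17}$$

By (14), $\mathbf m$ depends on a node of level 1 only through $P_{G_W}\mu_W$. Also, $U_W\subset G_{W^+}$ at the levels below $q$. Suppose that all nodes strictly below $W$ are ideal. Fix their variables $\zeta$, and all variables outside the subtree of $W$. Iterating (17) gives
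$$\mathbf m=\mathbf m^0+c_0\delta\,\theta_W\,\mathbf g_W,\tag{18}$$
where $\mathbf m^0$ and $\mathbf g_W$ do not depend on $\theta_W$.

The influence of $\theta_W$ passes through the projections $P_{U_{W'}}$ along each path down from $W$. So the entries of $\mathbf g_W$ are bounded by $\max_l|z_l|$. They vanish except at observations joined to $W$ by a path whose intermediate nodes are all active. On $\mathcal E$ this gives
$$|\mathbf g_W|^2\le CK^q\quad\text{for nonroot }W,\qquad|\mathbf g_R|^2\le CK^qT_R.\tag{19}$$

Now make the nodes ideal one at a time: first all those of level 1, then those of level 2, and so on up to level $q$. Ideal nodes do not use the weights $\xi$, so each intermediate law is well defined.

When $W$ is changed, (18) applies. Conditionally on the other variables, the change replaces $\theta_W$ by another bounded variable with the same first $K$ moments. Regard the density of $N(\mathbf m,\sigma_0^2I)$ as an $L^1$-valued function of $\theta_W$. By (18) and (19), its derivative of order $K+1$ has norm at most $C\delta^{K+1}$. By Taylor's formula, the joint law of the root signs and $(y_1,\dots,y_n)$ changes by at most $C\delta^{K+1}$ in total variation. The total change over all nodes is at most $C\delta^{K+1-a_1}\le C\delta$.

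*Step 6: conclusion.* Suppose that all nonroot nodes are ideal. Given the design, the $\zeta_W$ and the other signs, (18) is a Gaussian shift model for $\theta_R$. Any guess $\hat\theta_R$ is therefore wrong with probability at least $1/2-Cc_0\delta|\mathbf g_R|$. By Step 5, (19) and Lemma 3, under the actual prior,
$$\mathbb P(\hat\theta_R\ne\theta_R)\ge\frac12-o(1)-Cc_0\delta\sqrt{\mathbb ET_R}\ge\frac14$$
for small $c_0$, uniformly in $R$.

Given an estimator of $\beta_r$, let $\hat\theta_R$ be the sign that fits it best in $L^2(R)$. A wrong sign costs at least $c\delta^2|R|$, and summing over the roots gives $\mathcal R_n\ge c\delta^2$. With one root, take the sign of the estimator at $t_0$. This gives $\mathcal R_n(t_0)\ge c\delta^2$.

If $q=0$, use only the roots, with the uniform design. Then (18) holds with $\mathbb E|\mathbf g_R|^2\le Cn\delta^{a_r}=C\delta^{-2}$, and Step 6 applies directly. ∎

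**Proof of Lemma 3.**

*(a) The exponents.* Put $\nu_0=\kappa$ and, for $1\le j\le q$,
$$e_j=\min_{i\le j}(a_i-\nu_{i-1}),\qquad\nu_j=\nu_{j-1}-e_j.$$
We claim that $\nu_q=a_*$ and $e_1\ge\dots\ge e_q>0$.

Let $F_{i,m}(x)=(m+1)x-ma_i$. For $i\le j$ we have $\nu_j\ge F_{i,j-i+1}(\nu_{i-1})$. Equality holds when $i$ attains the minimum defining $e_j$, because then $e_i=\dots=e_j$. The maps $F_{i,m}$ are increasing. Hence $\nu_q$ is the largest value at $\kappa$ of their compositions, over all splittings of $\{1,\dots,q\}$ into consecutive blocks. By (2), $\kappa$ is the smallest value at $a_*$ of the inverse compositions. Therefore $\nu_q=a_*$.

If $i$ attains the minimum defining $e_q$, then $a_*=\nu_q=a_i-(q-i+2)e_q$. Since $a_i>a_*$, we get $e_q>0$. Monotonicity of the $e_j$ is clear.

Set $L_j=\delta^{-\nu_j}$ and $\pi_j=\delta^{e_j}$. Then
$$L_0=n,\qquad L_j=L_{j-1}\pi_j,\qquad L_{j-1}\ell_j^d\le\pi_j,\qquad\pi_1\le\dots\le\pi_q,\qquad L_q=\delta^{-a_*}.\tag{20}$$

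The events $\{W\text{ is active}\}$ and $\mathcal E^c$ persist when observations are added. A Poisson$(2n)$ variable is at least $n$ with probability at least $1/2$. At the cost of a factor two, we may thus assume that the sample size is Poisson$(2n)$.

*(b) Nested grids.* Let $H=4dqr^q$. For a shift $o$, consider the nested grids $o+H\ell_j\mathbb Z^d$, $j\le q$. Define the *surplus* of a cell $Q$ of level $j$ by
$$s(Q)=\Big(\sum_{Q'}s(Q')-1\Big)_+ .$$
The sum runs over its subcells of level $j-1$. For $j=1$, it is replaced by the number of observations in $Q$. We claim that, uniformly in $o$,
$$\mathbb P(s(Q)\ge m)\le C_mL_{j-1}\ell_j^d\,\pi_j^m,\qquad m\ge1.\tag{21}$$

For $j=1$ the probability is at most $(Cn\ell_1^d)^{m+1}$, and (20) applies. For $j>1$, the event requires $p\le m+1$ distinct subcells with surpluses at least $m_1,\dots,m_p\ge1$, where $\sum_im_i=m+1$. There are $(\ell_j/\ell_{j-1})^d$ subcells, and they are independent. By induction and (20), the probability is at most
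$$C_m\sum_{p=1}^{m+1}(L_{j-2}\ell_j^d)^p\pi_{j-1}^{m+1}=C_m\sum_{p=1}^{m+1}(L_{j-1}\ell_j^d)^p\pi_{j-1}^{m+1-p}\le C_m'L_{j-1}\ell_j^d\,\pi_j^m .$$

Define spaces $G_Q$ and $U_Q$ for grid cells by rule (12). At level $j$, the space $G_Q$ has a basis with entries in the field generated by the entries of $z_1,\dots,z_{j-1}$. The entries of $z_j$ are linearly independent over this field. So no vector of that basis is orthogonal to $z_j$. Consequently, by induction,
$$\dim U_Q=(\dim G_Q-1)_+\le s(Q).\tag{22}$$

*(c) From grids to windows.* Fix a node $W$ of level $j$ and a point $t_W\in W$. Suppose that $W$ is active. The space $G_W$ is spanned by the spaces of at most $r$ children. Select such children, and repeat down to level 1. This yields a subtree with at most $qr^q$ nodes.

Take $o$ uniform on $[0,H\ell_q)^d$. A node of level $i$ lies in a cube of side $2\ell_i$, so the grid of level $i$ cuts it with probability at most $2d/H$. With probability at least $1/2$, each node $W'$ of the subtree therefore lies in a single cell $Q(W')$ of its own level. In that case, induction gives $U_{W'}\subset U_{Q(W')}$. By (22), the cell of level $j$ containing $t_W$ then has positive surplus. Fubini's theorem and (21) yield
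$$\mathbb P(W\text{ is active})\le CL_j\ell_j^d.\tag{23}$$
Summing over the children of a root gives $\mathbb ET_R\le CL_q\ell_{q+1}^d\le C\delta^{-2}$.

Finally, let $K=2^dK'$. If a node of level $j\ge2$ has more than $K$ active children, then $K'$ of them belong to one parity class. Within a class the windows are disjoint, so their activity events are independent. By (23) and (20), the probability of this event is at most
$$2^d(CL_{j-1}\ell_j^d)^{K'}\le2^d(C\pi_q)^{K'}.$$
The same bound holds at level 1, by the Poisson tail. There are at most $C\delta^{-a_1}$ nodes. It suffices to take $K'>\max(a_1,a_1/e_q)$. ∎

**Proof of Corollary 2.** The operator $\mathcal Lg=-(tg')'+tg/4$ satisfies $\mathcal L\varphi_p=(p+1/2)\varphi_p$. So the Laguerre-Sobolev norm of index $s$ is equivalent to $\|\mathcal L^sg\|_2$, with powers defined spectrally.

Let $s$ be an integer. Since $\mathcal L$ is elliptic on $(0,\infty)$, interior regularity gives $\|g\|_{H^{2s}(J)}\le C\|\mathcal L^sg\|_2$. Conversely, $\|\mathcal L^sg\|_2\le C\|g\|_{H^{2s}}$ for $g$ supported in a fixed compact subset of $(0,\infty)$. By interpolation, for every $s\ge0$, restriction maps the Laguerre-Sobolev space boundedly into $H^{2s}(J)$. Likewise, a Sobolev extension followed by a smooth cutoff maps $H^{2s}(J)$ boundedly back.

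For the upper bound, discard the points outside $J$ after Step 0. The proof of Theorem 1 uses only the bounds on the design inside $J$. For the lower bound, apply Theorem 2 with a smaller radius to designs supported on $J$, and extend the coefficients. ∎

**Proof of Theorem 3.** The upper bound in (i) is Theorem 1 with $\gamma_1=\gamma_2=\gamma$ and a larger radius.

For the lower bounds, put $v=a_r$ in case (i) and $v=0$ in case (ii). Redefine $\delta$ by $n=\delta^{-(2a+2+v)/3}$. In both cases $2+v<a\le5+v$, so
$$n\delta^a\le1,\qquad n\delta^v(n\delta^a)^2=\delta^{-2},\qquad n\delta^v\le\delta^{-4}.\tag{24}$$

As in the proof of Theorem 2, use i.i.d. errors and the matrix $V$. Take one root $R$ of volume of order $\delta^v$, centred at $t_0$ in case (i). Below it take one level of windows $W$, at a scale $\ell$ with $\ell^d\asymp\delta^a$. There are at most $C\delta^{v-a}$ windows.

Start from independent vectors $\xi_W$, uniform on $[1-\eta_1,1+\eta_1]^r$. Define the design by (15), and reweight the prior by $Z^n$. Given the design, the $\xi_W$ are independent, with densities proportional to $\xi^{\mathbf n_W}$.

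All minors of $V$ are nonzero. So for each $\mathbf n$ with $|\mathbf n|\le2$ there are numbers $\Delta_1(\mathbf n),\Delta_2(\mathbf n)$ such that
$$\Delta_1(\mathbf n)V_{\tau1}=\Delta_2(\mathbf n)V_{\tau2}+V_{\tau r}\quad\text{for each type }\tau\text{ present in }\mathbf n.\tag{25}$$
By linear independence of monomials, there are polynomials $F_1,F_2$ with $\int F_l\,\xi^{\mathbf n}d\xi=\Delta_l(\mathbf n)\int\xi^{\mathbf n}d\xi$ for all $|\mathbf n|\le2$. Under hypothesis $l\in\{1,2\}$, put
$$\beta_l=c_0\delta\sum_WF_l(\xi_W)\psi_W,\qquad\beta_r=(l-1)c_0\delta\psi_R,$$
and set the other coefficients to zero. For small $c_0$, hypothesis $l$ is supported on $\mathcal F_l$. The design has the same law under both hypotheses.

Condition on the design. Let $\mathbf m$ be the vector of regression means, and let $\bar{\mathbf m}_l$ be its conditional expectation under hypothesis $l$. By (25), $\bar{\mathbf m}_1$ and $\bar{\mathbf m}_2$ differ only at observations lying in a window with at least three points. There they differ by at most $Cc_0\delta$. By (24), the expected number of such observations is at most $C\delta^{v-a}(n\delta^a)^3=C\delta^{-2}$. Thus
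$$\mathbb E|\bar{\mathbf m}_1-\bar{\mathbf m}_2|^2\le Cc_0^2.\tag{26}$$

Next compare the conditional law of the responses under hypothesis $l$ with $N(\bar{\mathbf m}_l,\sigma_0^2I)$. Let $\mathbf m'$ be a conditionally independent copy of $\mathbf m$. The chi-square divergence satisfies
$$1+\chi^2=\mathbb E\exp\Big(\frac{\langle\mathbf m-\bar{\mathbf m}_l,\mathbf m'-\bar{\mathbf m}_l\rangle}{\sigma_0^2}\Big)\le\exp\Big(Cc_0^4\delta^4\sum_W|\mathbf n_W|^2\Big).$$
The inequality is Hoeffding's lemma. Given $\mathbf m'$, the exponent is a sum over $W$ of independent centred terms, bounded by $Cc_0^2\delta^2|\mathbf n_W|$.

The total variation distance is at most $\min(1,\sqrt{\chi^2}/2)\le\sqrt{\log(1+\chi^2)}$. By (24), $\mathbb E\sum_W|\mathbf n_W|^2\le Cn\delta^v\le C\delta^{-4}$. So the expected distance is at most $Cc_0^2$.

Together with (26), this shows that the two laws of the data are within $Cc_0\le1/2$ in total variation, for small $c_0$. The two values of $\beta_r$ are at distance at least $c\delta$, at $t_0$ in case (i) and in $L^2$ in case (ii). The two-point method gives risk at least $c\delta^2=cn^{-6/(2a+2+v)}$. Finally, $6/(2a+2+v)<4/(a+a_*)$ under the stated conditions. ∎
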